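\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\Cob}{C_{\mathrm{ob}}}

\begin{document}
\pagestyle{plain}

\title{A Short Converse for Single-Server PIR\\ When the Demand Exceeds the Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a user who holds $M$ of the $K$ messages on a server and wants $D$ others without disclosing which. Heidarzadeh, Garcia, Kadhe, El Rouayheb, and Sprintson determined the capacity for $D>M$ to be $D/(K-M)$. We prove the converse with one extremal choice: the $M$ messages of largest joint entropy given the answer determine, together with the answer, the whole database. The proof uses no induction and does not assume linearity.

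For queries that do not depend on the values of the side information messages, this gives the exact capacity over every field with at least $K$ elements. For unrestricted queries, it gives the same capacity in the limit of long messages. One of these two qualifications is necessary: we exhibit value-dependent queries that slightly exceed the rate $D/(K-M)$ at finite message length. We also give a short proof of the same authors' lower bound for $D\le M$, over the same fields.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) asks how much a user must download in order to read part of a database while hiding which part is being read. With one server and information-theoretic privacy, the user must download everything~\cite{CGKS}. Kadhe et al.~\cite{KGHES} showed that less suffices if the user already holds $M$ messages whose indices the server does not know. This is PIR with Side Information (PIR-SI).

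Heidarzadeh et al.~\cite{HGKES} studied a user who wants $D$ of the $K$ messages. Their main theorem says that for $D>M$ the best download rate is $D/(K-M)$. A Reed--Solomon syndrome attains this rate, so the substance of the theorem is the converse.

\subsection{Main Contributions of This Work}

We reduce the converse to one chain of inequalities. Fix a query, and let $h(T)$ be the entropy of the messages indexed by $T$ given the answer. By privacy, every $D$-set $W$ can be decoded from some $M$-set $S$. Choose an $M$-set $T$ that maximizes $h$. Since $D>M$, each $T\cup\{i\}$ lies in some $W$, and
\[
h(T\cup\{i\})\le h(W)\le h(S)\le h(T).
\]
Thus the answer and the messages in $T$ determine every message, so the answer carries at least $K-M$ messages' worth of information.

The model needs one clarification. The definitions in~\cite{HGKES} let the query depend on the values of the side information messages. The proof there, however, pairs each $W$ with a single $S$ that works for all databases. This is justified when the query does not depend on those values; we call such protocols \emph{oblivious}. Obliviousness is part of the model in~\cite{LG18}, \cite[Definition~5]{KHSK}, and~\cite{HS}.

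We prove the capacity formula exactly for oblivious protocols, and for all protocols in the limit of long messages (Theorem~\ref{thm:1}). In the remaining case, which a literal reading of~\cite{HGKES} includes, the formula is false (Proposition~\ref{prop:1}). See Table~\ref{tbl}. We also reprove the lower bound of~\cite{HGKES} for $D\le M$ (Theorem~\ref{thm:2}).

\begin{table}[t]
\caption{Capacity for $D>M$, over fields with at least $K$ elements.}
\label{tbl}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Protocols & Fixed message length & Length $\to\infty$\\
\hline
Oblivious & $\frac{D}{K-M}$ & $\frac{D}{K-M}$\\
\hline
All & can exceed $\frac{D}{K-M}$ & $\frac{D}{K-M}$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The converse in~\cite{HGKES} has two stages. Lemma~3 there grows a decodable set recursively, changing the side information and composing decoders at each step. Lemma~4 then argues that the user's actual side information also decodes the whole database. Our extremal choice replaces the first stage. The second is unnecessary, and its statement fails even for oblivious protocols (Example~\ref{ex:1}).

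Li and Gastpar~\cite{LG18} independently obtained the value $K-M$ for linear schemes. They derive it from a formula for all parameters by optimizing over partitions, and they also give an iterative entropy argument. Their sequel~\cite{LG20}, which we know only from its abstract, reports an extension of the general formula to nonlinear schemes.

Several ingredients below are borrowed. That every demand must be decodable from some side information is \cite[Proposition~1]{KGHES} and \cite[Lemma~2]{HGKES}. Placing $M$ indices and one more inside a demand is the idea behind \cite[Lemma~3]{HGKES}. Bounding the download by any set of messages that determines the rest is standard; see \cite[Section~IV]{HS}. The codes used for achievability are those of~\cite{HGKES}, which build on~\cite{KGHES}. Lemma~\ref{lem:perm} extends the random permutation construction of \cite[Theorems~2 and~4]{KHSK} to nonlinear answers and adaptive decoding. To our knowledge, the maximum-entropy proof and the treatment of value-dependent queries are new.

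\section{Problem Formulation}

Write $[K]=\{1,\dots,K\}$, and call a subset of $[K]$ of size $t$ a \emph{$t$-set}. Random variables are bold and their realizations are plain. Logarithms are to base $2$.

Let $D\ge1$, $M\ge0$, and $K\ge D+M$. Let $\F$ be a field with $n$ elements, and put $L=\log n$. The database $\bX=(\bX_1,\dots,\bX_K)$ is uniform on $\F^K$, and $\bX_T$ denotes its restriction to $T\subseteq[K]$. Independently of $\bX$, the \emph{demand index set} $\bW$ is a uniform $D$-set, and the \emph{side information index set} $\bS$ is a uniform $M$-set disjoint from $\bW$.

The user draws a query $\bQ$ from a distribution $p(Q|W,S,X_S)$. The server returns $\bA=f_{\bQ}(\bX)$, where each $f_Q$ is a function on $\F^K$. Queries and answers are discrete. A \emph{PIR-SI protocol} must meet two conditions.

\emph{Privacy:} $\bW$ is independent of $(\bQ,\bX)$.

\emph{Recoverability:} $H(\bX_{\bW}|\bA,\bQ,\bX_{\bS},\bW,\bS)=0$. Equivalently, there are decoders $g_{Q,W,S}$ such that
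\begin{equation}\label{eq:dec}
X_W=g_{Q,W,S}\bigl(f_Q(X),X_S\bigr)
\end{equation}
whenever $p(Q|W,S,X_S)>0$.

The protocol is \emph{oblivious} if $p(Q|W,S,X_S)$ does not depend on $X_S$. In that case $\bX$ is independent of $(\bW,\bS,\bQ)$.

As in~\cite{HGKES}, the \emph{download cost} is $H(\bA|\bW,\bS)$, and the \emph{rate} is $DL/H(\bA|\bW,\bS)$. The \emph{capacity} $C(\F)$ is the supremum of the rates of all protocols over $\F$, and $\Cob(\F)$ is the supremum over oblivious protocols.

\section{Main Results}

Theorems~\ref{thm:1} and~\ref{thm:2} correspond to the two theorems of~\cite{HGKES}. They are proved in Sections~\ref{sec:large} and~\ref{sec:small}, respectively.

\begin{theorem}\label{thm:1}
Let $D>M$.
\begin{enumerate}
\item[(i)] $\Cob(\F)\le D/(K-M)$ for every $\F$, with equality if $n\ge K$.
\item[(ii)] $C(\F)\to D/(K-M)$ as $L\to\infty$ with $K,D,M$ fixed.
\end{enumerate}
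\end{theorem}

The condition $n\ge K$ is implied by the field-size assumption of the scheme in~\cite{HGKES}. The next result, proved in the Appendix, shows that the limit in (ii) cannot be removed.

\begin{proposition}\label{prop:1}
For $(K,D,M)=(18,3,2)$ and every field with $n\ge97$, we have $C(\F)>D/(K-M)$.
\end{proposition}

\begin{theorem}\label{thm:2}
Let $D\le M$ and $n\ge K$. Put $\alpha=\lfloor M/D\rfloor$ and $\beta=D+\alpha$, and write $K=\gamma\beta+\rho$ with integers $\gamma$ and $0\le\rho<\beta$. Then
\[
\Cob(\F)\ge\max\left\{\frac{D}{K-M},\ \frac{D}{\gamma D+\min\{\rho,D\}}\right\}.
\]
\end{theorem}

\begin{remark}
The second fraction equals $D/(K-\alpha\gamma)$ if $\rho\le D$, and $\lceil K/\beta\rceil^{-1}$ if $\rho>D$. These are the two cases of \cite[Theorem~2]{HGKES}.
\end{remark}

\section{PIR-SI Problem: The Case of $D>M$}\label{sec:large}

\subsection{Proof of Converse for Theorem~\ref{thm:1}}

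\begin{lemma}\label{lem:conv}
Let $D>M$. The download cost is at least
\begin{enumerate}
\item[(i)] $(K-M)L$ for every oblivious protocol;
\item[(ii)] $(K-M)L-c$ for every protocol, where $c=\bigl(\binom KD+1\bigr)\log\binom{K-D}{M}$.
\end{enumerate}
\end{lemma}

Both parts come from the following fact about an arbitrary joint distribution.

\begin{lemma}\label{lem:max}
Let $M<D\le K$, let $\bY$ take values in $\F^K$, and let $\bB$ be discrete. Suppose that for each $D$-set $W$ there is an $M$-set $S$ with $H(\bY_W|\bB,\bY_S)=0$. Then $H(\bY|\bB)\le ML$.
\end{lemma}

\begin{proof}
Put $h(U)=H(\bY_U|\bB)$, and let $T$ maximize $h$ among $M$-sets. Given $i\notin T$, take a $D$-set $W\supseteq T\cup\{i\}$ and its $M$-set $S$. Then
\[
h(T\cup\{i\})\le h(W\cup S)=h(S)\le h(T).
\]
Hence $H(\bY_i|\bB,\bY_T)=0$ for all $i$, and so $H(\bY|\bB)=h(T)\le ML$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}(i)]
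Fix a query $Q$ of positive probability. By privacy, each $D$-set $W$ occurs together with $Q$ and some $S$. Since the protocol is oblivious, \eqref{eq:dec} holds for this triple and every $X$. Lemma~\ref{lem:max} therefore gives
\[
H(f_Q(\bX))=KL-H(\bX|f_Q(\bX))\ge(K-M)L.
\]
Since $\bX$ is independent of $(\bW,\bS,\bQ)$, averaging over $Q$ yields $H(\bA|\bW,\bS)\ge H(\bA|\bW,\bS,\bQ)\ge(K-M)L$.
\end{proof}

For a general protocol, the set $S$ that serves $W$ may vary with the database. Recording these sets costs a number of bits that does not depend on $L$.

\begin{proof}[Proof of Lemma~\ref{lem:conv}(ii)]
Put $N=\binom{K-D}{M}$. By privacy, for every $D$-set $W$,
\begin{equation}\label{eq:avg}
\PP(\bQ=Q|\bX=X)=\frac1N\sum_{S} p(Q|W,S,X_S),
\end{equation}
where $S$ runs over the $M$-sets disjoint from $W$. The right side does not involve $X_W$, and every index lies in some $W$. Thus $\bQ$ is independent of $\bX$.

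For $(Q,X)$ of positive probability, let $Z_W$ be the lexicographically first $S$ with a positive term in~\eqref{eq:avg}. The list $\bZ=(\bZ_W)_W$ is a function of $(\bQ,\bX)$, and $H(\bZ)\le\binom KD\log N$. Conditioned on $(\bQ,\bZ)=(Q,Z)$, each $\bX_W$ is a function of $(\bA,\bX_{Z_W})$ by~\eqref{eq:dec}. Applying Lemma~\ref{lem:max} to each conditional distribution gives $H(\bX|\bA,\bQ,\bZ)\le ML$. Therefore
\[
KL=H(\bX|\bQ)\le H(\bA)+H(\bZ)+ML.
\]
Finally, privacy gives $H(\bA)=H(\bA|\bW)\le H(\bA|\bW,\bS)+\log N$, and the bound follows.
\end{proof}

\begin{remark}
Lemma~\ref{lem:max} is an entropy form of the fact that a matrix has rank at most $M$ if every $M+1$ columns are dependent. Take $\bB$ constant and $\bY$ uniform on a code with $(M,D)$-cooperative locality~\cite{RMV}, meaning that any $D$ coordinates are determined by some $M$ others. For $D>M$ the code then has at most $n^M$ words. The linear case is \cite[Corollary~4]{KHSK}, where it is deduced from the converse of~\cite{HGKES}.
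\end{remark}

\subsection{Proof of Achievability for Theorem~\ref{thm:1}}

For $t\le b\le n$, let $V_{t,b}$ be the $t\times b$ matrix with entries $\omega_j^{i-1}$, where $\omega_1,\dots,\omega_b\in\F$ are distinct. Any $t$ columns form an invertible Vandermonde matrix. Hence $y\in\F^b$ is determined by $V_{t,b}\,y$ together with any $b-t$ entries of $y$.

\textbf{Generalized Reed--Solomon (GRS) Code Protocol~\cite{HGKES}:} The query is constant, and the answer is $V_{K-M,K}X$.

\begin{lemma}\label{lem:grs}
If $n\ge K$, the GRS Code protocol is an oblivious PIR-SI protocol of rate $D/(K-M)$.
\end{lemma}

\begin{proof}
A constant query is private. The answer and $X_S$ determine $X$. The matrix has full row rank, so the answer has entropy $(K-M)L$.
\end{proof}

Since $c$ does not depend on $L$, Lemmas~\ref{lem:conv} and~\ref{lem:grs} prove both parts of Theorem~\ref{thm:1}.

\section{PIR-SI Problem: The Case of $D\le M$}\label{sec:small}

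\subsection{Proof of Achievability for Theorem~\ref{thm:2}}

We first describe a way to obtain privacy for any $D$ and $M$. Let $f$ be a function on $\F^K$. A \emph{reading rule} for a $D$-set $U$ reads $M$ distinct positions of $y\in\F^K$ outside $U$, one after another, in such a way that $f(y)$ and the values read determine $y_U$. Each position is a function of the values already read. The rule is \emph{fixed} if the positions do not depend on those values. Suppose that every $D$-set has been assigned a reading rule.

\textbf{Permutation Protocol:}

\emph{Step 1:} The user picks a uniform $D$-set $U$ and a uniform ordering $s_1,\dots,s_M$ of $S$. They run the rule for $U$, supplying $X_{s_j}$ as the $j$th value, and obtain positions $r_1,\dots,r_M$.

\emph{Step 2:} The query is a permutation $\pi$ of $[K]$, uniform subject to $\pi(U)=W$ and $\pi(r_j)=s_j$ for all $j$.

\emph{Step 3:} The server sets $Y_r=X_{\pi(r)}$ for $r\in[K]$ and returns $f(Y)$.

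\begin{lemma}\label{lem:perm}
The Permutation protocol is a PIR-SI protocol with download cost at most $H(f(\bX))$. It is oblivious if all the rules are fixed.
\end{lemma}

\begin{proof}
On $Y$, the rule for $U$ reads exactly $X_{s_1},\dots,X_{s_M}$. The user therefore recovers $Y_U$, and hence $X_W$.

Fix $W$, $X$, and any $\pi$. Exactly one choice of $(U,s_1,\dots,s_M)$ can produce $\pi$. It is $U=\pi^{-1}(W)$ and $s_j=\pi(r_j)$, where $r_1,\dots,r_M$ are the positions that the rule for $U$ reads on $Y$. So the probability of $\pi$ given $(W,X)$ is
\[
\frac{1}{\binom KD}\cdot\frac{(K-D-M)!}{(K-D)!}\cdot\frac{1}{D!\,(K-D-M)!}=\frac1{K!}.
\]
Thus $\bQ$, $\bW$, and $\bX$ are mutually independent. This gives privacy and makes $\bY$ uniform, so $H(\bA|\bW,\bS)\le H(\bA)=H(f(\bX))$. With fixed rules, the query makes no use of $X_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The first rate is Lemma~\ref{lem:grs}. For the second, we use the answer function of the Generalized Partition and Code protocol~\cite{HGKES}. Split the positions into $\gamma$ blocks of size $\beta$ and one of size $\rho$. On a block of size $b$, let $f$ apply $V_{\min\{b,D\},b}$. In total, $f$ has $\gamma D+\min\{\rho,D\}$ output symbols.

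Given $f(y)$, a block of size $b$ is determined by any $\max\{b-D,0\}\le\alpha$ of its entries, and it has that many positions outside any $D$-set $U$. Since $U$ meets at most $D$ blocks, at most $D\alpha\le M$ fixed positions outside $U$ suffice to determine $y_U$. Pad these to $M$ positions outside $U$ and apply Lemma~\ref{lem:perm}.
\end{proof}

Lemma~\ref{lem:perm} also shows that, for $D>M$, the user's own side information need not decode the database.

\begin{example}\label{ex:1}
Let $(K,D,M)=(6,2,1)$ and
\[
f(y)=(y_1,\ y_2,\ y_3,\ y_4+y_5,\ y_5+y_6).
\]
For $U=\{1,2\}$, read position $3$. For every other $U$, read a fixed position in $\{4,5,6\}\setminus U$, which determines all of $y$. The resulting oblivious protocol has the optimal rate $2/5$. Yet a user who draws $U=\{1,2\}$ learns nothing about $Y_4$, contrary to \cite[Lemma~4]{HGKES}.
\end{example}

\begin{thebibliography}{9}

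\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{KGHES}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.

\bibitem{HGKES}
A.~Heidarzadeh, B.~Garcia, S.~Kadhe, S.~El~Rouayheb, and A.~Sprintson, ``On the capacity of single-server multi-message private information retrieval with side information,'' arXiv:1807.09908, 2018.

\bibitem{LG18}
S.~Li and M.~Gastpar, ``Single-server multi-message private information retrieval with side information,'' arXiv:1808.05797, 2018.

\bibitem{KHSK}
S.~Kadhe, A.~Heidarzadeh, A.~Sprintson, and O.~O.~Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598, 2019.

\bibitem{HS}
A.~Heidarzadeh and A.~Sprintson, ``The role of reusable and single-use side information in private information retrieval,'' arXiv:2201.11605, 2022.

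\bibitem{LG20}
S.~Li and M.~Gastpar, ``Single-server multi-message private information retrieval with side information: the general cases,'' in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{RMV}
A.~S.~Rawat, A.~Mazumdar, and S.~Vishwanath, ``Cooperative local repair in distributed storage,'' arXiv:1409.3900, 2014.

\end{thebibliography}

\appendix[Proof of Proposition~\ref{prop:1}]

We modify the GRS answer by assigning a single symbol to a large set of databases, and then apply Lemma~\ref{lem:perm} with rules that are not fixed.

\emph{The answer function.} Split the $18$ positions into three blocks of six. Pair off consecutive positions in each block, and call paired positions \emph{twins}. Fix distinct \emph{markers} $\mu_1,\mu_2,\mu_3\in\F$. Let $E_j$ be the set of vectors that equal $\mu_j$ at every position outside block $j$ and whose $j$th block is
\[
(u,\ u,\ v,\ v,\ u+v,\ u+v),
\]
where none of $u,v,u+v$ is a marker. Put $E=E_1\cup E_2\cup E_3$. For $y\in E$, any one entry identifies the $j$ with $y\in E_j$: the entry either equals $\mu_j$, or is not a marker and lies in block $j$. In particular the $E_j$ are disjoint, and for $n\ge97$,
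\begin{equation}\label{eq:size}
|E|\ge3(n^2-9n)>2.72\,n^2>e\,n^2.
\end{equation}
Define $f(y)=\ast$, a new symbol, for $y\in E$, and $f(y)=V_{16,18}\,y$ otherwise.

\emph{The reading rules.} Given a $3$-set $U$, choose a block $k$ containing the most elements of $U$. Every other block contains at most one. Block $k$ has at least three positions outside $U$, so we can fix two of them, $r$ and $r'$, that are not twins. First read $r$. If $y_r=\mu_j$ for some $j\ne k$ and block $j$ contains an element of $U$, read the twin of that element. Otherwise read $r'$. The two positions read are distinct and lie outside $U$.

If $f(y)\ne\ast$, then $f(y)$ and any two entries determine $y$. If $f(y)=\ast$, then $y_r$ identifies the $j$ with $y\in E_j$, and hence all entries outside block $j$. If $j=k$, the values read are two of $u,v,u+v$, and they determine that block. If $j\ne k$, then $U$ has at most one position in block $j$, and its twin has been read. In every case $y_U$ is determined.

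\emph{The download cost.} The variable $f(\bX)$ equals $\ast$ with probability $\varepsilon=|E|/n^{18}$, and it takes at most $n^{16}$ other values. The binary entropy of $\varepsilon$ is at most $\varepsilon\log(e/\varepsilon)$. By~\eqref{eq:size},
\begin{align*}
H(f(\bX))&\le\varepsilon\log\frac{e}{\varepsilon}+(1-\varepsilon)\,16L\\
&=16L+\varepsilon\log\frac{e\,n^2}{|E|}<16L.
\end{align*}
Lemma~\ref{lem:perm} now gives a protocol of rate greater than $3/16=D/(K-M)$. \hfill$\square$

\end{document}
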